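# The Exact Recovery Condition for Manifold Coordinates from a Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** ManifoldLasso explains learned manifold coordinates as a non-linear function $h$ of a few elements of a dictionary, by running a Group Lasso on gradients. Its support recovery theorem asks for an incoherence condition that is only sufficient, and that becomes harder to meet as the sample grows. We replace it by two exact conditions, both allowing adversarial noise. The first is necessary and sufficient when the regression coefficients are arbitrary. The second is the sharp threshold for recovering every smooth $h$, and it involves only averages over the level sets of the true functions. We deduce that in dimension $d$, arbitrarily large dictionaries can have all supports of size $s$ recoverable if and only if $s\le d/2$. Conditions that cover arbitrary coefficients cannot give this even for $s=2$.

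---

Manifold learning algorithms return coordinates that have no physical interpretation. Koelle, Zhang, Meilă and Chen (2022) proposed to supply one by writing the coordinates as $\phi=h\circ g_S$. Here $g_S$ is a small subset of a dictionary of meaningful functions, and $h$ is unknown. The chain rule makes this relation linear in the gradients, and their algorithm, ManifoldLasso, estimates $S$ by sparse regression.

For example, the configurations of ethanol lie near a torus traced by two bond torsions. Suppose a learned coordinate depends on the first torsion alone. Then its regression coefficient stays constant while the second torsion makes a full turn. The existing recovery theorem does not use this constraint. It treats the coefficients at different points as unrelated, and it requires the dictionary to be incoherent at the worst data point.

This paper determines what ManifoldLasso actually requires.

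1. For arbitrary coefficients, which is the setting of the existing theorem, we give a necessary and sufficient condition (Theorem 3). It is the value of a convex program in $|S|$ variables.
2. For coefficients that come from a function $h$, we find the sharp threshold for recovery of every $h$, with explicit sample sizes on both sides of it (Theorem 6). The worst data point is replaced by the worst level set of $g_S$, along which only an average matters.
3. The largest support size for which this condition can hold throughout an arbitrarily large dictionary is exactly $\lfloor d/2\rfloor$ (Theorem 7).

Section 1 states the problem and the existing guarantee, and Section 2 collects the background. Section 3 recalls the algorithm, and Section 4 discusses earlier work. The results are proved in Section 5 and illustrated in Section 6. Section 7 concludes, and the Appendix contains a combinatorial lemma.

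## 1 Problem formulation, assumptions and challenges

Let $\mathcal M$ be a compact smooth Riemannian manifold of dimension $d$, possibly with boundary and corners. The points $\xi_1,\dots,\xi_n$ are i.i.d. from a distribution $P$ that has a density. The dictionary consists of smooth functions $g_1,\dots,g_p$, each taking values in $\mathbb R$ or, like a torsion, in a circle.

We write $x_j(\xi)\in\mathbb R^d$ for the gradient of $g_j$ in an orthonormal tangent basis, and $X(\xi)=[x_j(\xi)]_{j=1:p}$. A subscript $i$ means evaluation at $\xi_i$. The Euclidean and Frobenius norms are both denoted $|\cdot|$. For an array $v=(v_i)_{i=1:n}$ and a random variable $V$, we put
$$\|v\|_n^2=\frac1n\sum_i|v_i|^2,\qquad \|V\|^2=\mathbb E|V|^2 .$$

Fix a support $S\subset[p]$ of size $1\le s<p$, and let $U=g_S(\xi)$. We wish to explain $m\ge1$ coordinates. Their estimated gradients $Y_i\in\mathbb R^{d\times m}$ satisfy
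$$Y_i=X_{iS}\beta_i^*+\epsilon_i,\qquad \max_i|\epsilon_i|\le\sigma\sqrt d. \tag{1}$$
The noise may depend on the sample in any way. If the coordinates are $\phi=h\circ g_S$, then
$$\beta^*_i=\nabla h(U_i), \tag{2}$$
where $\nabla h$ is the $s\times m$ matrix with rows $\partial_kh$, $k\in S$. With $\lambda>0$ the regularization parameter, the relative noise level is
$$\eta=\sigma\sqrt d/\lambda .$$

**The existing guarantee.** Let $\mu$ be the largest absolute cosine between $x_{ik}$ and $x_{ij}$, over all $i$, $k\in S$ and $j\neq k$. Put
$$\gamma_j^2=\sum_i|x_{ij}|^2,\qquad \gamma_{\max}=\max_{j\notin S}\gamma_j,\qquad \kappa_S=\max_i\max_{k,l\in S}\frac{|x_{ik}|}{|x_{il}|}.$$
The support recovery theorem of Koelle et al. (2022) concerns model (1) with $m=1$. It asserts that no function outside $S$ is selected if $(s-1)\mu<1$ and
$$\gamma_{\max}\left(\frac{\mu}{1-(s-1)\mu}\,\frac{\kappa_S}{\min_{i,\,k\in S}|x_{ik}|}+\frac{\eta}{\sqrt n}\right)\le1. \tag{3}$$
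For gradients of unit length, $\gamma_{\max}=\sqrt n$, so (3) fails as soon as $n>\mu^{-2}$. In the ethanol and malonaldehyde experiments of that paper, $\mu$ is nearly 1.

**Indeterminacies.** A variable on which $h$ does not depend cannot be recovered. We call $h$ *admissible* if it is smooth and $b_k=\|\partial_kh(U)\|>0$ for all $k\in S$. We then write $Z_h$ for the matrix function with rows $\partial_kh/b_k$.

The order of quantifiers also matters. If $h$ may be chosen after seeing the sample and the $U_i$ are distinct, then every array $\beta^*$ has the form (2). Section 5.1 covers this case. In Sections 5.2 and 5.3, $h$ is arbitrary but is fixed before sampling.

## 2 Level sets and regression of gradients

**Regression on the support.** Where $X_S$ has rank $s$, let $\Pi$ be the orthogonal projector onto the complement of its column space. For $j\notin S$ define
$$a_j=X_S^\dagger x_j\in\mathbb R^s,\qquad r_j=|\Pi x_j|,$$
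so that $x_j=X_Sa_j+\Pi x_j$. Neither $a_j$ nor $r_j$ depends on the tangent basis.

**Averages over level sets.** If $X_S$ has rank $s$ almost surely, then $g_S$ is a submersion on an open set of full probability, so the law $\nu$ of $U$ has a density. We fix a regular conditional distribution of $\xi$ given $U$. Thus $\mathbb E[\,\cdot\mid U=u]$ is an average over the level set $\{g_S=u\}$.

**Duality.** We use the Lagrange multiplier theorem in the following form.

**Lemma 1.** *Let $f:\mathcal Z\to\mathbb R$ and $c:\mathcal Z\to[0,\infty)^s$ be such that $V(y)=\sup\{f(Z):c(Z)\le y\}$ is finite for all $y\ge0$. Suppose that for all $Z,Z'\in\mathcal Z$ and $\tau\in[0,1]$ there is $Z''\in\mathcal Z$ with*
$$c(Z'')=\tau c(Z)+(1-\tau)c(Z'),\qquad f(Z'')\ge\tau f(Z)+(1-\tau)f(Z').$$
*Then*
$$V(\mathbf 1)=\inf_{t\in(0,\infty)^s}\Big\{\sum_kt_k+\sup_Z\,[f(Z)-t\cdot c(Z)]\Big\}.$$

**Proof.** The inequality $\le$ is immediate. The function $V$ is concave and non-decreasing, so it has a supergradient $t\ge0$ at $\mathbf 1$. Hence, for every $Z$,
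$$f(Z)\le V(c(Z))\le V(\mathbf 1)+t\cdot(c(Z)-\mathbf 1).$$
The expression in braces is therefore at most $V(\mathbf 1)$ at $t$, and at most $V(\mathbf 1)+se$ at $t+e\mathbf 1$ for any $e>0$. ∎

**Concentration.** If $W_1,\dots,W_n$ are i.i.d. copies of $W\in[0,H]$, then
$$\Pr\big(\big|\,\|W\|_n-\|W\|\,\big|>e\big)\le2\exp(-ne^2/H^2). \tag{4}$$
This follows from the relative entropy bound of Hoeffding (1963, Theorem 1), applied to $W^2/H^2$, and the inequality $\mathrm{KL}(q\,\|\,q')\ge(\sqrt q-\sqrt{q'})^2$ for Bernoulli laws.

## 3 The ManifoldLasso algorithm

After estimating the gradients, ManifoldLasso minimizes
$$J_\lambda(\beta)=\frac1{2n}\sum_{i=1}^n|Y_i-X_i\beta_i|^2+\lambda\sum_{j=1}^p\|\beta_j\|_n, \tag{5}$$
where $\beta_i\in\mathbb R^{p\times m}$ has rows $\beta_{ij}$, and $\beta_j=(\beta_{ij})_{i=1:n}$. It outputs $\{j:\beta_j\ne0\}$. For $m=1$, $nJ_\lambda$ is the objective to which (3) refers.

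The next lemma is the usual primal–dual witness argument (Wainwright, 2009).

**Lemma 2.** *Suppose that each $X_{iS}$ has rank $s$ and smallest singular value at least $\alpha>0$. Then (5), restricted to $S$, has a unique solution $\hat\beta$. Put*
$$\theta_i=(Y_i-X_{iS}\hat\beta_i)/\lambda,\qquad \hat Z_i=X_{iS}^T\theta_i,\qquad z_{ij}=\theta_i^Tx_{ij}.$$

*(i) The solution $\hat\beta$ is characterized by the following conditions for $k\in S$: $\|\hat Z_k\|_n\le1$, and $\hat Z_k=\hat\beta_k/\|\hat\beta_k\|_n$ whenever $\hat\beta_k\neq0$.*

*(ii) With $B=\eta/\alpha+\sqrt s/\alpha^2$,*
$$\|\hat\beta-\beta^*\|_n\le\lambda B,\qquad z_{ij}=\hat Z_i^Ta_{ij}+\epsilon_i^T\Pi_ix_{ij}/\lambda\quad(j\notin S). \tag{6}$$

*(iii) Problem (5) has a solution supported in $S$ if and only if $\max_{j\notin S}\|z_j\|_n\le1$. If this inequality is strict, $\hat\beta$ is its only solution.*

**Proof.** The restricted objective is strictly convex and coercive, and (i) is its subgradient condition.

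Let $G_i=X_{iS}^TX_{iS}$. From $\lambda\theta_i=X_{iS}(\beta_i^*-\hat\beta_i)+\epsilon_i$ we get
$$\hat\beta_i-\beta_i^*=X_{iS}^\dagger\epsilon_i-\lambda G_i^{-1}\hat Z_i,\qquad \lambda\Pi_i\theta_i=\Pi_i\epsilon_i .$$
Since $\|\hat Z\|_n\le\sqrt s$, this gives (ii).

A solution of (5) supported in $S$ must equal $\hat\beta$. The remaining subgradient conditions for $\hat\beta$ are $\|z_j\|_n\le1$, $j\notin S$. Finally, all solutions of (5) have the same residual, because the loss is strictly convex in the fitted values. So $\|z_j\|_n<1$ forces $\beta_j=0$ in every solution. ∎

## 4 Related work

The closest work is the recovery theorem (3) of Koelle et al. (2022). Koelle, Zhang, Murad and Meilă (2024) prove an end-to-end guarantee for a variant that selects $d$ functions spanning the tangent spaces. It also rests on a sufficient incoherence condition, taken as a supremum over the manifold. Koelle and Meilă (2024) select nearly orthonormal gradients at one point, and Grande and Meilă (2026) select circular coordinates through cohomology.

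For a given signal, Lasso recovery is governed by the irrepresentable condition (Fuchs, 2004; Zhao and Yu, 2006; Wainwright, 2009). Bach (2008) and Obozinski, Wainwright and Jordan (2011) extended it to groups. Our quantity $\rho_j(h)$ in Section 5.2 is this condition with a noise term.

A guarantee like (3) must hold without knowledge of the signal. Bach (2008, Section 2.6) writes the signal-free condition as a non-convex maximization and bounds it above by a semidefinite program. Without noise, the formula in Theorem 3 is his bound for the present design. What we add there is that the bound is attained, and the exact effect of noise.

Model (1) is a joint sparse recovery problem with a different matrix for each measurement. For arbitrary noiseless signals, Heckel and Bölcskei (2012), using Eldar, Kuppinger and Bölcskei (2010), give the sufficient condition $\sum_k\max_i|a_{ijk}|<1$. For i.i.d. centered random coefficients, they show that $\|a_j\|_n\le 1-\zeta$, with $\zeta>0$ fixed, suffices with high probability. Coefficients of the form (2) are neither arbitrary nor independent of the design, and our threshold lies between these two conditions. To our knowledge it has not been identified before.

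Two ideas in our proofs are classical. One is closing a duality gap with Lyapunov's convexity theorem, as in Aumann and Perles (1965). The other is prescribing a gradient up to sign by fast oscillation, as in the generalized curves of Young (1969) and the construction of Nash (1954).

## 5 Theoretical results

We first treat model (1) alone and then add the functional constraint (2). Finally we ask how large the recovered supports can be.

### 5.1 Recovery for arbitrary coefficients

For $j\notin S$ and $t\in(0,\infty)^s$, let $\ell_{ij}(t)=\sum_{k\in S}a_{ijk}^2/t_k$. Define
$$\Lambda_j^2=\inf\Big\{\sum_{k\in S}t_k+\frac{\eta^2}n\sum_{i=1}^n\frac{r_{ij}^2}{1-\ell_{ij}(t)}\ :\ \max_i\ell_{ij}(t)<1\Big\},\qquad \Lambda=\max_{j\notin S}\Lambda_j. \tag{7}$$

**Theorem 3 (Arbitrary coefficients).** *Fix $X_{1:n}$ as in Lemma 2, and fix $m$, $\sigma$ and $\lambda$. Problem (5) has a solution supported in $S$ for every $\beta^*$ and every noise in (1) if and only if $\Lambda\le1$.*

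*If $\Lambda<1$, the solution is unique, and it selects every $k\in S$ with $\|\beta_k^*\|_n>\lambda B$. If $\Lambda>1$, failure occurs with $\min_{k\in S}\|\beta_k^*\|_n$ arbitrarily large.*

**Proof.** By Lemma 2, it suffices to show that the maximum of $\|z_j\|_n$ over $(\beta^*,\epsilon)$ equals $\Lambda_j$ and is attained at arbitrarily large signals. For $v\in[0,\infty)^{n\times s}$ let
$$f(v)=\frac1n\sum_i\Big(\sum_k|a_{ijk}|\sqrt{v_{ik}}+\eta r_{ij}\Big)^2,\qquad c_k(v)=\frac1n\sum_iv_{ik},$$
and let $V=\max\{f(v):c(v)\le\mathbf 1\}$. Taking $v_{ik}=|\hat Z_{ik}|^2$ in (6) shows that $\|z_j\|_n^2\le V$.

We next show that $V$ is attained. Since $f$ is non-decreasing, it has a maximizer $v$ with $c(v)=\mathbf 1$. Fix a unit vector $e\in\mathbb R^m$ and any $w>0$. With $\operatorname{sign}0=1$, set
$$Z_{ik}=\operatorname{sign}(a_{ijk})\sqrt{v_{ik}}\,e,\qquad \beta_i^*=wZ_i+\lambda G_i^{-1}Z_i,\qquad \epsilon_i=\eta\lambda\,\frac{\Pi_ix_{ij}}{r_{ij}}\,e^T,$$
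where $\epsilon_i=0$ if $r_{ij}=0$. Then $\hat\beta=wZ$ gives $\hat Z=Z$, so it satisfies Lemma 2(i). By (6), $\|z_j\|_n^2=f(v)=V$.

It remains to compute $V$. Expanding the square writes $f$ as a non-negative combination of the functions $1$, $v_{ik}$, $\sqrt{v_{ik}}$ and $\sqrt{v_{ik}v_{il}}$. Hence $f$ is concave and Lemma 1 applies.

The inner supremum in that lemma separates over $i$. With $y^2=\sum_kt_kv_{ik}$, the Cauchy–Schwarz inequality and its equality case reduce the $i$-th term to
$$\sup_{y\ge0}\Big[\big(y\sqrt{\ell_{ij}(t)}+\eta r_{ij}\big)^2-y^2\Big].$$
This equals $\eta^2r_{ij}^2/(1-\ell_{ij}(t))$ if $\ell_{ij}(t)<1$, and it is infinite if $\ell_{ij}(t)>1$. Points $t$ with $\max_i\ell_{ij}(t)=1$ do not affect the infimum, because replacing $t$ by $(1+\tau)t$ raises the dual objective by at most $\tau\sum_kt_k$. Thus $V=\Lambda_j^2$. ∎

**Corollary 4.** *If $(s-1)\mu<1$, then*
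$$\Lambda_j\le\sum_{k\in S}\max_i|a_{ijk}|+\eta\|r_j\|_n\le\frac{s\mu}{1-(s-1)\mu}\,\max_{i,\,k\in S}\frac{|x_{ij}|}{|x_{ik}|}+\frac{\eta\gamma_j}{\sqrt n}.$$

**Proof.** The first bound is the triangle inequality in (6). For the second, $\|r_j\|_n\le\gamma_j/\sqrt n$. If $x_{ij}\neq0$, put $\tilde a_k=a_{ijk}|x_{ik}|/|x_{ij}|$. The normal equations give $\max_k|\tilde a_k|\le\mu+(s-1)\mu\max_k|\tilde a_k|$. ∎

In the coherence term, $\gamma_j$ has been replaced by $s\max_i|x_{ij}|$, which removes the growth with $n$.

The factor $s$ does not appear in (3), but it cannot simply be dropped. Take $n=1$, $d=3$, $\sigma=0$, $S=\{1,2\}$, and unit vectors with $x_1^Tx_2=-0.4$ and $x_1^Tx_3=x_2^Tx_3=0.4$. The left side of (3) is $2/3$, whereas $\Lambda_3=4/3$. Corollary 4 contains the earlier theorem once this factor is restored.

### 5.2 Recovery for every function

In this section we assume that, at every point of $\mathcal M$,
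$$X_S\text{ has rank }s,\qquad \sigma_{\min}(X_S)\ge\alpha>0,\qquad \max_{j\in[p]}|x_j|\le\Gamma. \tag{8}$$
For $j\notin S$ and $Z\in\mathbb R^{s\times m}$ with rows $Z_k$, let
$$F_j(u,Z)=\mathbb E\big[(|Z^Ta_j|+\eta r_j)^2\mid U=u\big].$$
The threshold is $\Phi=\max_{j\notin S}\Phi_j$, where
$$\Phi_j^2=\Phi_j(\eta)^2=\inf_{t\in(0,\infty)^s}\Big\{\sum_kt_k+\mathbb E\sup_Z\Big[F_j(U,Z)-\sum_kt_k|Z_k|^2\Big]\Big\}. \tag{9}$$

Without noise, the bracket is a quadratic form in $Z$, so its supremum is $0$ or $\infty$. For every $m$, (9) then becomes
$$\Phi_j(0)^2=\inf\Big\{\sum_kt_k\ :\ \mathbb E[a_ja_j^T\mid U]\preceq\operatorname{diag}(t)\ \text{ almost surely}\Big\}. \tag{10}$$
The noiseless case of (7) is the same program, with $a_{ij}a_{ij}^T$ in place of the level set averages.

For admissible $h$, define $\rho_j(h)=\big\|\,|Z_h(U)^Ta_j|+\eta r_j\big\|$.

**Lemma 5.** *The supremum of $\rho_j(h)$ over admissible $h$ equals $\Phi_j$. This holds for any bounded measurable $a_j$ and $r_j\ge0$, provided that $U$ has a density.*

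**Proof.** For $Z\in L^2(\nu;\mathbb R^{s\times m})$, put
$$f(Z)=\mathbb EF_j(U,Z(U)),\qquad c_k(Z)=\|Z_k\|^2,\qquad V=\sup\{f(Z):c(Z)\le\mathbf 1\}.$$
The functional $f$ is convex, and $\sqrt f$ is Lipschitz on $L^2(\nu)$. Clearly $\rho_j(h)^2=f(Z_h)\le V$.

*Step 1: $V=\Phi_j^2$.* Since $\nu$ has no atoms, Lyapunov's theorem applies. It states that, given finitely many integrable functions and $\tau\in[0,1]$, some measurable set carries exactly the fraction $\tau$ of each integral.

Given $Z$ and $Z'$, apply it to $F_j(u,Z(u))-F_j(u,Z'(u))$ and to $|Z_k|^2-|Z_k'|^2$, $k\in S$. The field equal to $Z$ on the resulting set, and to $Z'$ elsewhere, verifies the hypothesis of Lemma 1.

The supremum over fields in Lemma 1 may be taken inside the expectation. Indeed, enumerate the rational $s\times m$ matrices starting from $0$. At each $u$, choose the best among the first $N$ of them, and use monotone convergence as $N\to\infty$. This gives (9).

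*Step 2: gradients come arbitrarily close to $V$.* Every point of the unit ball of $L^2$ is a convex combination of two unit vectors. Using convexity of $f$ one row at a time, we may restrict the supremum to fields with $\|Z_k\|=1$ for all $k$. Fix such a field $Z$ and a small $e>0$.

Because $\nu$ has a density, there is a finite sum
$$Z'=\sum_q\chi_qZ^q\qquad\text{with }\|Z-Z'\|\le e,$$
in which the $Z^q$ are constant matrices and the $\chi_q$ are smooth cutoffs supported in disjoint open coordinate cubes. Let $v_{ql}\in\mathbb R^s$ be the $l$-th column of $Z^q$.

Let $W$ be a smooth periodic function with $|W'|\le1$, and with $|W'|=1$ outside a fraction $e^2$ of its period. Define
$$h_l(u)=\frac1N\sum_q\chi_q(u)\,W(Nv_{ql}^Tu),\qquad l=1,\dots,m.$$
The $l$-th column of $\nabla h$ is
$$\sum_q\chi_q(u)\,W'(Nv_{ql}^Tu)\,v_{ql}+O(1/N).$$
Let $D(u)$ be the diagonal matrix with entries $\operatorname{sign}W'(Nv_{ql}^Tu)$ on cube $q$, and the identity outside the cubes.

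For $v\ne0$, a bounded periodic function of $Nv^Tu$ converges weakly-$*$ to its mean as $N\to\infty$. Applying this to $(1-|W'|)^2$ gives
$$\limsup_{N\to\infty}\|\nabla h-Z'D\|\le e\|Z'\|.$$
Hence $\|\nabla h-ZD\|=O(e)$ for large $N$.

Changing the signs of columns alters neither the row norms nor $|Z^Ta_j|$. So the rows of $ZD$ have norm 1, and $f(ZD)=f(Z)$. It follows that $h$ is admissible and that $\|Z_h-ZD\|=O(e)$. Therefore $\rho_j(h)\ge\sqrt{f(Z)}-O(e)$. ∎

We can now state the main result. For admissible $h$, let
$$b=\min_{k\in S}b_k,\qquad K=\max_{k\in S}\sup_{\mathcal M}\frac{|\partial_kh(g_S)|}{b_k},\qquad H=\frac{\sqrt s\,K\Gamma}{\alpha}+\eta\Gamma .$$
For $\zeta,\delta\in(0,1)$, consider the conditions
$$n\ge\frac{36H^2}{\zeta^2}\log\frac{2p}\delta,\qquad 0<\lambda\le\frac{\zeta\alpha b}{6\sqrt s\,\Gamma B}. \tag{11}$$

**Theorem 6 (Support recovery).** *Assume (1), (2) and (8), and fix $\eta\ge0$ and $m\ge1$. In both statements below, $n$ and $\lambda$ satisfy (11).*

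*(a) Suppose $\Phi\le1-\zeta$, and let $h$ be any admissible function. With probability at least $1-\delta$, the following holds for all such $\lambda$ and all noise with $\max_i|\epsilon_i|\le\eta\lambda$. Problem (5) has a unique solution, its support is exactly $S$, and $\|\hat\beta-\beta^*\|_n\le\lambda B$.*

*(b) Suppose $\Phi>1+\zeta$. Then there is an admissible $h$ such that, with probability at least $1-\delta$, the following holds for each such $\lambda$. For some noise with $\max_i|\epsilon_i|\le\eta\lambda$, every solution of (5) selects a function outside $S$.*

**Proof.** Fix an admissible $h$. Write $Z_i=Z_h(U_i)$, so that $\beta^*_{ik}=b_kZ_{ik}$. Let $e=\zeta\alpha/(6\sqrt s\,\Gamma)$, which is at most $1/6$.

Since $|a_{ij}|\le\Gamma/\alpha$, the variables $W_{ij}=|Z_i^Ta_{ij}|+\eta r_{ij}$ lie in $[0,H]$. Also $|Z_{ik}|\le K$. By (4), (11) and a union bound over the $p$ indices, with probability at least $1-\delta$,
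$$\big|\,\|Z_k\|_n-1\big|\le e\quad(k\in S),\qquad \big|\,\|W_j\|_n-\rho_j(h)\big|\le\zeta/4\quad(j\notin S).$$
We work on this event, which involves neither $\lambda$ nor the noise.

By (6) and (11),
$$\|\hat\beta_k/b_k-Z_k\|_n\le\lambda B/b\le e.$$
Hence $\|\hat\beta_k\|_n/b_k$ is within $2e$ of 1. In particular $\hat\beta_k\ne0$ for every $k\in S$, and $\|\hat Z_k-Z_k\|_n\le3e$. Using (6) again, for $j\notin S$,
$$\big\|z_j-(Z^Ta_j+\epsilon^T\Pi x_j/\lambda)\big\|_n\le3e\sqrt s\,\Gamma/\alpha=\zeta/2. \tag{12}$$

For (a), we have $|Z_i^Ta_{ij}+\epsilon_i^T\Pi_ix_{ij}/\lambda|\le W_{ij}$. By (12) and Lemma 5,
$$\|z_j\|_n\le\rho_j(h)+3\zeta/4\le\Phi+3\zeta/4<1 .$$
Lemma 2 now gives the claim.

For (b), Lemma 5 provides $j$ and $h$ with $\rho_j(h)>1+\zeta$. Choose unit vectors $e_i\in\mathbb R^m$ with $Z_i^Ta_{ij}=|Z_i^Ta_{ij}|\,e_i$. Set $\epsilon_i=\eta\lambda\,\Pi_ix_{ij}e_i^T/r_{ij}$, or $\epsilon_i=0$ if $r_{ij}=0$. Then $|Z_i^Ta_{ij}+\epsilon_i^T\Pi_ix_{ij}/\lambda|=W_{ij}$, and (12) gives
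$$\|z_j\|_n\ge\rho_j(h)-3\zeta/4>1.$$
By Lemma 2(iii), no solution is supported in $S$. ∎

The second condition in (11) is a lower bound on the signal strength. Multiplying $h$ by a large constant meets it for any given $\lambda$ and $\sigma$, so the failure in (b) persists for arbitrarily strong signals. When $\eta=0$, it occurs with noiseless data.

Taking traces in (10), and using the triangle inequality in Lemma 5, gives
$$\|a_j\|\le\Phi_j(0)\le\sum_{k\in S}\sup_{\mathcal M}|a_{jk}|,\qquad \Phi_j(\eta)\le\Phi_j(0)+\eta\|r_j\|. \tag{13}$$
The two ends of the first chain are the population versions of the conditions of Heckel and Bölcskei. If $s=d$ and $g_S$ is injective, the level sets are points and no averaging occurs. If $s<d$, averaging can make a large difference, as we show next.

### 5.3 How many functions can be recovered

A scientist does not know $S$ in advance, so one would like a dictionary to work for all supports of a given size. Call $S$ *recoverable* if every admissible $h$ has a $\lambda_0>0$ with the following property. For noiseless data, with probability tending to 1 as $n\to\infty$, the solution of (5) is unique and has support $S$ for all $\lambda\le\lambda_0$.

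**Theorem 7 (Half the dimension).** *Let $d\ge2$ and $m\geq 1$.*

*(a) Let $1\le s\le d/2$. For every $p>s$, there are a $d$-dimensional box with the uniform distribution and $p$ smooth angle-valued functions on it such that every $S$ of size $s$ satisfies (8) and $\Phi(0)<1$. In particular, every such $S$ is recoverable.*

*(b) There is a number $p_0(d)$ with the following property. Let $d/2<s\le d$ and $p\ge p_0(d)$. Take any $\mathcal M$ and $P$, and any dictionary of size $p$ in which every $s$ gradients are almost surely linearly independent. Then some $S$ of size $s$ is not recoverable.*

**Proof.** For a $d\times p$ matrix $X$ in which every $s$ columns are independent, define
$$\mathcal E(X)=\text{the average of }|X_S^\dagger x_j|^2\text{ over all }|S|=s\text{ and }j\notin S .$$

**(a)** For $s=1$, take linear functions modulo $2\pi$ with pairwise non-parallel unit gradients. Each $a_j$ is then a constant of modulus less than 1. From now on let $s\ge2$, so that $d-s\ge2$.

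*Step 1: a matrix with $\mathcal E<1$.* Draw the columns of $X$ independently and uniformly from the unit sphere. The squared distance of one column from the span of $s-1$ others has law $\mathrm{Beta}(\frac{d-s+1}2,\frac{s-1}2)$. Its reciprocal is a diagonal entry of $(X_S^TX_S)^{-1}$ and has mean $(d-2)/(d-s-1)$. Therefore
$$\mathbb E\,\mathcal E(X)=\frac1d\,\mathbb E\operatorname{tr}(X_S^TX_S)^{-1}=\frac{s(d-2)}{d(d-s-1)}\le1,$$
where the last inequality is equivalent to $s\le d/2$.

The function $\mathcal E$ is continuous on its open domain. It is unbounded there, as one sees by making $X_S$ nearly singular and taking $x_j$ close to its last left singular vector. So $\mathcal E$ is not almost surely constant, and $\mathcal E<1$ with positive probability.

Let $\Omega$ be the set of $d\times p$ matrices in which every $s$ columns remain independent after the first row is deleted. This set has probability 1, so we can fix $X^\circ\in\Omega$ with unit columns and $\mathcal E(X^\circ)<1$.

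*Step 2: symmetrization.* Consider the $2^pp!$ matrices obtained from $X^\circ$ by permuting the columns and changing their signs. For each pair $(S,j)$, the average of $a_ja_j^T$ over these matrices is $\mathcal E(X^\circ)I_s/s$. Indeed, the signs cancel the off-diagonal entries, and the permutations equalize the diagonal ones.

The complement of $\Omega$ is a finite union of algebraic sets of codimension $d-s\ge2$, so $\Omega$ is open and connected. Choose a smooth path $X(\tau)$, $\tau\in[0,1]$, in $\Omega$ through all these matrices. Reparametrize it so that it rests at each of them for an equal time and spends almost no time in between.

The $a_j$ are bounded along the path. Hence, for some $\vartheta<1$ and all $(S,j)$,
$$\int_0^1a_j(\tau)a_j(\tau)^T\,d\tau\preceq\frac\vartheta sI_s. \tag{14}$$

*Step 3: realization by functions.* Write $x_j(\tau)=(c_j(\tau),y_j(\tau))\in\mathbb R\times\mathbb R^{d-1}$. On $\mathcal M=[0,L]\times[0,1]^{d-1}$, with coordinates $(t,v)$, define
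$$g_j(t,v)=\omega\Big(\int_0^tc_j(t'/L)\,dt'+y_j(t/L)^Tv\Big)\mod2\pi .$$
Its gradient is $\omega\,(x_j(t/L)+O(1/L))$. For large $L$, (8) therefore holds for every $S$, and
$$a_j(t,v)=a_j(t/L)+O(1/L)$$
uniformly in $(t,v)$ and $\omega$.

We claim that $U$ is nearly independent of $t$ when $\omega$ is large. Let $\psi\ge0$ be smooth and compactly supported on $\mathbb R^{d-1}$. Push $\psi(v)\,dv$ forward to the $s$-torus by $v\mapsto g_S(t,v)$. The Fourier coefficient at $k\in\mathbb Z^s\setminus\{0\}$ has modulus
$$|\hat\psi(\omega\,y_S(t/L)\,k)|\le C(\omega|k|)^{-s-1}.$$
The constant $C$ does not depend on $t$, because the path is a compact subset of $\Omega$. Summing over $k$, the pushforward has density $\int\psi+O(\omega^{-s-1})$ with respect to the uniform law.

Now fix $e>0$, and place the indicator of $[0,1]^{d-1}$ between two such functions whose integrals are within $e/2$ of 1. For large $\omega$, the density of $U$ given $t$ then lies in $[1-e,1+e]$. By Bayes' formula, the density of $\tau=t/L$ given $U$ is at most $(1+e)/(1-e)$. With (14), this yields
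$$\mathbb E[a_ja_j^T\mid U]\preceq\Big(\frac{1+e}{1-e}\cdot\frac\vartheta s+O(1/L)\Big)I_s .$$
For small $e$ and large $L$, (10) gives $\Phi_j(0)<1$. Theorem 6(a) completes the proof of (a).

**(b)** Here $s\ge2$ and $s\ge d-s+1$. We first bound $\mathcal E(X)$ from below for an arbitrary matrix $X$ in its domain.

Consider triples $(T,j,k)$ with $|T|=s-1$ and distinct $j,k\notin T$. Let $\bar x_j,\bar x_k$ be the projections of $x_j,x_k$ onto the orthogonal complement of the columns of $X_T$. Let $c$ be their cosine, and let $R=|\bar x_j|/|\bar x_k|$.

In the regression of $x_j$ on $T\cup\{k\}$, the coefficient of $x_k$ is $\bar x_j^T\bar x_k/|\bar x_k|^2=cR$. Exchanging $j$ and $k$ inverts $R$. Averaging over all triples therefore gives
$$\mathcal E(X)=s\operatorname{avg}(c^2R^2)=s\operatorname{avg}(c^2)+\frac s2\operatorname{avg}\big(c^2(R-R^{-1})^2\big). \tag{15}$$

For the first term we use the bound of Welch (1974): the Gram matrix of $N$ unit vectors in dimension $d'$ has squared Frobenius norm at least $N^2/d'$. For each $T$, take $N=p-s+1$ and $d'=d-s+1$. When $p>d$, this gives
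$$s\operatorname{avg}(c^2)\ge\frac{s}{d-s+1}\cdot\frac{p-d}{p-s}\ge\frac{p-d}{p-s}.$$

For the second term, call a triple *unbalanced* if $|c|\ge1/d$ and $R\ge2d$. Let $N_1=N_0(d)+s-2$, with $N_0(d)$ from Lemma 8 in the Appendix. Every set of $N_1$ columns contains an unbalanced triple. To see this, project out any $s-2$ of the columns and apply that lemma to the others, which remain pairwise independent.

A set of $N_1$ columns contains at most $N_1^{s+1}$ triples. Averaging over such sets shows that, for $p\ge N_1$, at least a fraction $N_1^{-s-1}$ of all triples is unbalanced. Each of these has $c^2(R-R^{-1})^2\ge1$. Hence, by (15),
$$\mathcal E(X)\ge\frac{p-d}{p-s}+N_1^{-s-1}.$$
The right side exceeds 1 once $p\ge p_0(d)$.

Apply this bound to $X(\xi)$ and take expectations. Some pair $(S,j)$ then has $\mathbb E|a_j|^2>1$, where the value may be infinite. Choose a truncation $a'=a_j\mathbf 1\{|a_j|\le C\}$ with $\mathbb E|a'|^2>1$. Lemma 5 for $a'$, together with the trace of (10), provides an admissible $h$ with $\|Z_h(U)^Ta'\|>1$.

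Let $\tilde Z_k=\beta^*_k/\|\beta_k^*\|_n$. By the strong law of large numbers, almost surely for all large $n$,
$$\|\tilde Z^Ta_j\|_n\ge\|\tilde Z^Ta'\|_n>1.$$
For such a sample, (6) shows that $\hat\beta\to\beta^*$ and $z_j\to\tilde Z^Ta_j$ as $\lambda\to0$. By Lemma 2(iii), no solution is supported in $S$ when $\lambda$ is small. ∎

The same argument shows that the functional constraint (2) is indispensable. If $2\le s\le d$ and $p\ge N_1$, an unbalanced triple in the single matrix $X_1$ has $|a_{1jk}|=|c|R\ge2$. By (7), the corresponding support has $\Lambda\ge2$.

Thus, in a large dictionary, no condition that is valid for arbitrary coefficients can certify all supports of size 2. The level set condition can certify all supports of size $\lfloor d/2\rfloor$.

## 6 Examples

**A flat torus.** Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^{2s}$, with the uniform distribution and angles $(u_1,\dots,u_s,v_1,\dots,v_s)$. Let $S$ consist of the $u_k$. Consider the competing function
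$$g_j=s^{-1/2}\sum_k\sin(u_k+v_k),$$
whose gradient has unit mean square, like those of the true functions.

Here $a_{jk}=s^{-1/2}\cos(u_k+v_k)$, so $\mathbb E[a_ja_j^T\mid U]=I_s/(2s)$ and $\|r_j\|^2=1/2$. By (10) and (13),
$$\Phi_j(0)=1/\sqrt2,\qquad \Phi_j(\eta)\le(1+\eta)/\sqrt2 .$$
So Theorem 6(a) applies for every $s$ whenever $\eta<\sqrt2-1$. In contrast, (7) and the Cauchy–Schwarz inequality give $\Lambda_j\ge\max_i\sum_k|a_{ijk}|$, and this lower bound tends to $\sqrt s$.

**The Swiss roll.** Consider an idealized version of the first experiment of Koelle et al. (2022). A rectangle is rolled isometrically in $\mathbb R^3$ and rotated uniformly at random into $\mathbb R^{49}$. The support consists of its two orthonormal coordinates, and the competitors are the 49 ambient coordinates. Then $\mu\ge1/\sqrt2$ and $\gamma_{\max}^2\ge2n/49$, so (3) fails at the sample size $n=100$ used there.

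Let $q_j$ be the squared length of the projection of the $j$-th ambient unit vector onto the rotated $\mathbb R^3$. We have $r_j=0$ and $|a_j|^2\le q_j$, so $\Lambda_j^2\le2q_j$. Since $q_j\sim\mathrm{Beta}(3/2,23)$, a union bound gives $\max_jq_j<1/2$ with probability greater than $0.9999$. On this event, Theorem 3 excludes all 49 competitors, for every sample, every embedding and every $\lambda>0$.

## 7 Conclusion

For arbitrary coefficients, ManifoldLasso recovers the support exactly when $\Lambda\le1$, in the sense of Theorem 3. For coordinates that are functions of $g_S$, the threshold is $\Phi=1$. This condition tolerates a competitor that is strongly coherent with the support at some points, provided the coherence averages out along each level set. The averaging raises the support size attainable throughout large dictionaries from 1 to $\lfloor d/2\rfloor$.

The results have some limits. Theorem 6 does not decide the boundary case $\Phi=1$. Like the theorem it replaces, it places all estimation error in the response. Theorem 7 concerns small regularization, and its construction uses angle-valued functions whose conditioning $\alpha$ depends on $p$. We do not know whether $\lfloor d/2\rfloor$ is also attained by real-valued dictionaries on a compact manifold.

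## References

- R. J. Aumann and M. Perles. A variational problem arising in economics. *J. Math. Anal. Appl.* 11, 1965.
- F. Bach. Consistency of the group Lasso and multiple kernel learning. *JMLR* 9, 2008.
- Y. C. Eldar, P. Kuppinger and H. Bölcskei. Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Trans. Signal Process.* 58, 2010.
- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory* 50, 2004.
- V. P. Grande and M. Meilă. Selecting interpretable circular coordinates from data. arXiv:2607.08230, 2026.
- R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- S. Koelle and M. Meilă. Isometry pursuit. arXiv:2411.18502, 2024.
- S. Koelle, H. Zhang, M. Meilă and Y.-C. Chen. Manifold coordinates with physical meaning. *JMLR* 23(133), 2022. arXiv:1811.11891.
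- S. Koelle, H. Zhang, O.-V. Murad and M. Meilă. Consistency of dictionary-based manifold learning. *AISTATS*, 2024. Earlier version: arXiv:2302.00263.
- J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- G. Obozinski, M. J. Wainwright and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39, 2011.
- M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* 55, 2009.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.
- L. C. Young. *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, 1969.
- P. Zhao and B. Yu. On model selection consistency of Lasso. *JMLR* 7, 2006.

## Appendix A. Unbalanced triples

**Lemma 8.** *For each $d\ge2$ there is a number $N_0(d)$ with the following property. Among any $N_0(d)$ pairwise independent vectors in $\mathbb R^d$ there are three, $x_l,x_j,x_k$, such that the projections of $x_j$ and $x_k$ onto $x_l^\perp$ have absolute cosine at least $1/d$ and length ratio at least $2d$.*

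**Proof.** Let $A_{jk}=|x_j\wedge x_k|>0$ be the area spanned by $x_j$ and $x_k$. Let $c_{jk|l}$ be the absolute cosine in the statement. The length ratio is $A_{lj}/A_{lk}$. Suppose that no triple has the required property.

Color a triple $l<j<k$ red if $c_{jk|l}<1/d$. Otherwise color it blue if $c_{lj|k}<1/d$, and green in the remaining case.

By Gershgorin's theorem, $d$ unit vectors with pairwise absolute cosines below $1/d$ are linearly independent, so they cannot lie in a hyperplane. Hence no set of $d+1$ indices has all its triples red, and none has all its triples blue. By Ramsey's theorem, for any prescribed $N$ and large enough $N_0$, there are $N$ indices all of whose triples are green. Relabel them $1,\dots,N$ in order.

For $j<k$, both $A_{jk}/A_{jN}$ and $A_{jN}/A_{1N}$ now lie between $1/(2d)$ and $2d$. With $A=A_{1N}$ and $C=4d^2$, this gives
$$A/C\le A_{jk}\le CA\qquad\text{for all }j\ne k. \tag{16}$$

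Rescale all the vectors by a common factor so that the longest of them, $x_*$, has unit length. Each of the others can be written as
$$x_j=\tau_jx_*+Ay_j,\qquad|\tau_j|\le1,\quad y_j\perp x_*,\quad|y_j|\le C .$$
Fix $e<1/(C(C+1))$. If $N$ is large enough in terms of $d$, the pigeonhole principle gives $j\ne k$ with $|\tau_j-\tau_k|\le e$ and $|y_j-y_k|\le e$. Then
$$A_{jk}=|x_j\wedge(x_k-x_j)|\le e\,|x_j\wedge x_*|+eA\,|x_j|\le e(C+1)A<A/C,$$
which contradicts (16). ∎
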